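# CANCELLING THE RANDOM ERROR OF THE MOON BOOTSTRAP FOR FUNCTIONALS OF EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

Suppose that an empirical process with an exponentially integrable envelope can be coupled with its Gaussian limit, with high probability, at rate $n^{-\beta}$, $0<\beta\le 1/2$. Let $T_n$ be a Lipschitz function of this process up to an error of the same order, and let its limit law have a bounded density. Efron's bootstrap may then fail, and the $m$ out of $n$ bootstrap with the best $m$ may attain only the rate $n^{-\beta/(1+2\beta)}$. We show that one signed combination of $m$ out of $n$ distributions, drawn without replacement, estimates the distribution function of $T_n$ with uniform error $n^{-\beta}$, up to logarithms. The weights and sample sizes depend on $n$ only, no Edgeworth expansion is assumed, and the exponent is optimal under these assumptions. An unknown centring is allowed for confidence sets and, under root-$n$ norming, for the distribution function itself. The proof rests on a dimension-free comparison of Hoeffding kernels with Wiener kernels.

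*Keywords and phrases:* m out of n bootstrap, subsampling, extrapolation, strong approximation, Hoeffding decomposition.

*AMS subject classifications:* 62G09, 62G20, 60F17.

## 1. Introduction

This paper concerns the loss of accuracy of the $m$ out of $n$, or *moon*, bootstrap, and a way to avoid it by using several values of $m$ at once.

Let $X_1,X_2,\dots$ be i.i.d. with law $P$ and empirical measures $\widehat P_n$. Let $T_n=T_n(X_1,\dots,X_n)$ be real symmetric statistics whose distribution functions (d.f.) $L_n$ converge weakly to $L$. The moon bootstrap without replacement, also called subsampling, estimates $L_n$ by

$$L_m^*(x)=\binom nm^{-1}\sum_{1\le i_1<\dots<i_m\le n}\mathrm I\{T_m(X_{i_1},\dots,X_{i_m})\le x\}.$$

The statistic may contain a centring constant $\theta$. Section 2 explains how to proceed when $\theta$ is unknown.

This estimate is consistent whenever $m\to\infty$ and $m/n\to0$, even where Efron's bootstrap fails (Politis and Romano (1994), Bickel, Götze and van Zwet (1997)). Its bias is $L_m-L_n$, and its standard deviation is at most $(m/n)^{1/2}$. If $L_m-L=O(m^{-\beta})$, balancing the two gives the rate $n^{-\beta/(1+2\beta)}$. In the common case $\beta=1/2$ this is only $n^{-1/4}$.

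Götze and Račkauskas (2001) asked for a single effective recipe for regular and nonregular problems. They regarded $n/m$ as a bandwidth and analysed a rule of Bickel, Götze and van Zwet, which seeks the balance by comparing the sizes $m$ and $m/2$. Bickel and Sakov (2008) developed this rule further, and Dalitz and Lögler (2024) compare such rules numerically. No selection rule, however, can do better than the best $m$.

We show that for a large class of statistics the balance need not be struck. Put

$$k=\lceil\log n\rceil,\qquad m=\lceil n/\log^9n\rceil,\qquad \lambda_j=1+j^2,\qquad m_j=\lambda_j^2m\quad(0\le j\le k),\tag{1.1}$$

and define, for large $n$,

$$\widehat L_n=\sum_{j=0}^kw_jL^*_{m_j},\qquad w_j=\prod_{0\le i\le k,\ i\ne j}\frac{\lambda_i}{\lambda_i-\lambda_j}.\tag{1.2}$$

The weights sum to one, and $\sum_j|w_j|\le\cosh\pi<12$.

Let $\nu_n=n^{1/2}(\widehat P_n-P)$ be indexed by a countable class of functions with an exponentially integrable envelope. Suppose that, with high probability and up to logarithms, $\nu_n$ is within $n^{-\beta}$ of its Gaussian limit $G$ and $T_n$ is within $n^{-\beta}$ of $\phi(\nu_n)$. Here $\beta\le1/2$, $\phi$ is Lipschitz, and $\phi(G)$ has a bounded density. Theorem 2.1 then gives, with probability at least $1-1/n$,

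$$\sup_x|\widehat L_n(x)-L_n(x)|\le n^{-\beta}\log^cn.\tag{1.3}$$

Thus resampling is as accurate as the Gaussian approximation, although the user knows neither $\phi$, nor $\beta$, nor the class of functions. The hypotheses involve only the law $P$, and none of them concerns the bootstrap.

The idea is visible in the simplest case.

**Example 1.1.** Let $T_n=n^{1/2}\max(\overline X_n,0)$, where the $X_i$ are standard normal. Write $Z=n^{1/2}\overline X_n$ and $\rho=(m/n)^{1/2}$. For $x\ge0$ the normal approximation to $L_m^*(x)$ is

$$\Phi\Big(\frac{x-\rho Z}{(1-\rho^2)^{1/2}}\Big)=\Phi(x)-\rho Z\Phi'(x)+\frac{\rho^2}{2}(Z^2-1)\Phi''(x)+\cdots.$$

The coefficients are random, but they do not depend on $m$. The random error can therefore be extrapolated to $\rho=0$, and this is what (1.2) does.

Theorems 2.1 and 3.3 of Götze and Račkauskas (2001) show, assuming suitable expansions, that the leading random terms for $m$ and $m/2$ are proportional. That observation is our starting point. The main work is to prove it to all orders, in infinite dimensions and with error $m^{-\beta}$, from an unconditional coupling alone.

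Extrapolation in $m$ has a long history. Bickel and Yahav (1988), Bickel, Götze and van Zwet (1997), Bertail and Politis (2001) and Bickel and Sakov (2002) use an expansion of $L_m$ to remove bias. The exponents in such an expansion depend on the statistic, and under our assumptions no expansion need exist. We leave the bias alone and remove the random error, whose exponents are universal. Shimodaira (2014) extrapolates bootstrap probabilities of regions to $m=-n$ to reduce the bias of tests.

For directionally differentiable functionals, the failure of Efron's bootstrap is described by Dümbgen (1993) and Fang and Santos (2019). The latter repair it with an estimate of the derivative. Hong and Li (2018) obtain one by numerical differentiation, which involves a similar trade-off unless higher-order directional expansions are available. To our knowledge, (1.3) was not known for any general-purpose resampling method under assumptions like ours.

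The result is asymptotic, and the logarithmic factors are too large to guide practice. We do not claim uniformity over neighbourhoods of a nonregular $P$ (compare Andrews and Guggenberger (2010)), or rates faster than $n^{-1/2}$. For extremes and cube-root estimators we obtain only consistency.

Section 2 contains the statistical results, lower bounds and examples. Section 3 states the comparison of kernels. All proofs are in Section 4.

We write $\xi_n\preceq\varepsilon_n$ if for every $a>0$ there is a $c$ such that $P(|\xi_n|>\varepsilon_n\log^cn)\le n^{-a}$ for all $n\ge3$ for which $\xi_n$ is defined. The constants $C,c$ may change from line to line.

## 2. Moon bootstrap with signed weights

Let $\mathcal F$ be a countable class of measurable functions. Let $G$ be the centred Gaussian process on $\mathcal F$ with covariance $Pfg-PfPg$. We assume throughout that $G$ is a tight element of $\ell_\infty(\mathcal F)$.

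Let $B$ be a closed subspace of $\ell_\infty(\mathcal F)$ containing the values of $G$ and of every $\nu_m$. It carries the supremum norm and the $\sigma$-field generated by the coordinates. All functions on $B$ are understood to be measurable. This setting includes means in any separable Banach space.

Fix $0<\beta\le1/2$.

**Assumption (A).** $E\exp\{c\sup_{f\in\mathcal F}|f(X_1)|\}<\infty$ for some $c>0$. For each $m$, the sample $X_1,\dots,X_m$ and a copy $G_m$ of $G$ can be defined on one probability space so that $\|\nu_m-G_m\|\preceq m^{-\beta}$.

**Assumption (B).** There are functions $\phi_t:B\to R$, $t\in R$, such that

(B1) $\phi_s(y)\le\phi_t(z)$ whenever $\|y-z\|\le t-s$;

(B2) $\sup_xP(\phi_{-t}(G)\le x<\phi_t(G))\le Ct$ for all $t>0$;

(B3) $\phi_{-\xi_m}(\nu_m)\le T_m\le\phi_{\xi_m}(\nu_m)$ for some functions $\xi_m\ge0$ of the sample with $\xi_m\preceq m^{-\beta}$.

The limit $L$ is then the d.f. of $\phi_0(G)$. The main case of (B) is the one in the introduction: $T_m-\phi(\nu_m)\preceq m^{-\beta}$, where $\phi$ has Lipschitz constant $\Lambda>0$ and $\phi(G)$ has a bounded density. Take $\phi_t=\phi+\Lambda t$.

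**THEOREM 2.1.** *Under (A) and (B), the estimate (1.2) satisfies*

$$\sup_x|\widehat L_n(x)-L_n(x)|\preceq n^{-\beta}.$$

This follows from a bound for general weights.

**THEOREM 2.2.** *Assume (A) and (B). For every $a>0$ there is a $c$, depending only on $a$, $\beta$, $E\|G\|^2$ and the constants in (A) and (B), with the following property. Let $n\ge3$, $m\ge n^{1/2}$ and $k\ge0$ be integers. Let finitely many positive integers $\lambda_j$ and real numbers $c_j$ satisfy*

$$\sum_j|c_j|\le1,\qquad\sum_jc_j\lambda_j^r=0\quad(1\le r\le k),\qquad\vartheta:=25\Big(\frac mn\Big)^{1/2}\log^2n\ \max_j\lambda_j\le\frac12.$$

*Then, with probability at least $1-n^{-a}$,*

$$\sup_x\Big|\sum_jc_j\big(L^*_{\lambda_j^2m}(x)-L(x)\big)\Big|\le(m^{-\beta}+\vartheta^{k+1})\log^cn.$$

**Remark 2.1.** With $k$ fixed and $m$ of order $n^{(k+1)/(k+1+2\beta)}$, the weights (1.2) give the rate $n^{-\beta(k+1)/(k+1+2\beta)}$, up to logarithms. For $\beta=1/2$, the estimates

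$$L_m^*,\qquad 2L_m^*-L_{4m}^*,\qquad\tfrac52L_m^*-\tfrac53L_{4m}^*+\tfrac16L_{25m}^*$$

thus attain $n^{-1/4}$, $n^{-1/3}$ and $n^{-3/8}$.

**Remark 2.2.** The estimate $\widehat L_n$ keeps the general consistency of subsampling. If $L_m\to L$ weakly and $L$ is continuous at $x$, then, without (A) or (B),

$$E|\widehat L_n(x)-L(x)|\le12\max_j\big(|L_{m_j}(x)-L(x)|+(m_j/n)^{1/2}\big)\to0.$$

The function $\widehat L_n$ need not be monotone. Its running supremum, truncated to $[0,1]$, is monotone and has no larger uniform error.

Now let $T_m=m^\alpha(\widehat\theta_m-\theta)$, where $\alpha>0$ is known and $\theta$ is not. Then $\widehat L_n$ cannot be computed, but its value at $T_n$ can be expressed through a computable function. For $M<n$, let $\widehat\theta_M^*$ be the estimate from a random subsample of size $M$. Let $K_M$ be the conditional d.f. of

$$(M^{-\alpha}-n^{-\alpha})^{-1}(\widehat\theta_M^*-\widehat\theta_n)$$

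given the data, and put $\widehat K_n=\sum_jw_jK_{m_j}$.

**THEOREM 2.3.** *Let $T_m=m^\alpha(\widehat\theta_m-\theta)$ satisfy (A) and (B), and let $u<v$ be interior points of the range of $L$. Then the confidence set*

$$\{t:\ u<\widehat K_n(n^\alpha(\widehat\theta_n-t))\le v\}$$

*covers $\theta$ with probability $v-u+O(n^{-\beta}\log^cn)$. If $L$ is continuous, then also $\sup_x|\widehat K_n(x)-L(x)|\to0$ in probability.*

For $\alpha=1/2$ the whole d.f. can be estimated at the full rate. We use a discrepancy between sample sizes to choose the centre. With $m,\lambda_j,w_j$ as in (1.1) and (1.2), let $H_t(\lambda,\cdot)$ be the conditional d.f. of $\lambda m^{1/2}(\widehat\theta^*_{\lambda^2m}-t)$. Put

$$D(t)=\max_{0\le i\le k}\sup_x\Big|H_t(\lambda_i,x)-\sum_{j=0}^kw_jH_t(\lambda_i+\lambda_j,x)\Big|.$$

This is a step function of $t$ with finitely many values. Let $\widehat t$ be a measurable minimizer.

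**THEOREM 2.4.** *If $T_m=m^{1/2}(\widehat\theta_m-\theta)$ satisfies (A) and (B), then*

$$\sup_x\Big|\sum_{j=0}^kw_jH_{\widehat t}(\lambda_j,x)-L_n(x)\Big|\preceq n^{-\beta}.$$

The next result shows that negative weights are necessary and that the exponent $\beta$ is the best possible. Let $X_i=(\xi_i,\eta_i)$ have independent coordinates, where $\xi_i$ is a symmetric sign and $\eta_i$ is Bernoulli with parameter $p$. Put

$$T_m=m^{1/2}\,\overline\xi_m+m^{-\beta}\,\mathrm I\{\eta_1=\dots=\eta_m=0\}.$$

Let $\mathcal F$ consist of the first coordinate, and let $\phi(y)=y$. By Komlós, Major and Tusnády (1975), (A) and (B) hold with constants that do not depend on $p$.

**PROPOSITION 2.5.** *In this model there is a $c>0$ such that the following hold for large $n$.*

*(i) If $p=0$, then with probability at least $1/10$ every convex combination $\overline L$ of $L_1^*,\dots,L_n^*$ satisfies*

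$$\sup_x|\overline L(x)-L_n(x)|\ge c\,n^{-\beta/(1+2\beta)}(\log n)^{-1/2}.$$

*(ii) For at least one $p\in\{0,1/n\}$, any given estimator of $L_n$ has uniform error at least $cn^{-\beta}$ with probability at least $1/5$.*

Part (i) covers every choice of a single $m$, including one made with knowledge of both $P$ and the sample.

**Example 2.1.** Assumption (A) holds in the following cases:

- with $\beta=1/2$, for indicators of half-lines (Komlós, Major and Tusnády (1975));
- with $\beta=1/2$, for finite classes with exponential moments (Zaitsev (1998));
- with some $\beta>0$, for every bounded countable Vapnik–Chervonenkis class (Berthet and Mason (2006)).

For a function $\psi$ of finitely many means with expectation $\mu$, consider $T_n=n^{1/2}(\psi(\overline Y_n)-\psi(\mu))$. Then $T_n-\phi(\nu_n)\preceq n^{-\beta}$ as soon as $\psi(\mu+y)-\psi(\mu)=\phi(y)+O(|y|^{1+2\beta})$, with $\phi$ positively homogeneous. The maximum of tied means and a multiple largest eigenvalue of a symmetric mean matrix are of this kind, with $\beta=1/2$ and $\phi$ convex and Lipschitz.

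**Remark 2.3.** If $\phi$ is convex and Lipschitz and $T_m-\phi(\nu_m)\preceq m^{-\beta}$, no density assumption is needed above the left end of the support. Indeed, $\log L$ is concave by Borell (1974). So if $L(x_0-)>0$, then $L$ is Lipschitz on a neighbourhood of $[x_0,\infty)$. Assumption (B) then holds for $\max(T_m,x_0)$, with $\phi_t=\max(\phi+\Lambda t,x_0)$. Under (A), Theorem 2.1 gives (1.3) with the supremum taken over $x\ge x_0$.

**Example 2.2.** Let $F\ne F_0$ be continuous d.f. on $[0,1]$, where $F$ is strictly increasing and is the d.f. of $P$. Put $d=F-F_0$. Estimate the Wasserstein distance $\theta=\int_0^1|d(x)|\,dx$ by substituting the empirical d.f. for $F$, and let $T_n=n^{1/2}(\widehat\theta_n-\theta)$. Assume only that

$$\mathrm{Leb}\{x:0<|d(x)|\le t\}\le Ct^{2\beta},\qquad t>0.$$

The functional $\phi(y)=\int_{\{d=0\}}|y|+\int\mathrm{sign}(d)\,y$ is Lipschitz. For $u\neq0$ we have $0\le|u+y|-|u|-\mathrm{sign}(u)y\le2|y|\,\mathrm I\{|u|\le|y|\}$, so

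$$0\le T_n-\phi(\nu_n)\le2C\|\nu_n\|^{1+2\beta}n^{-\beta}\preceq n^{-\beta}.$$

Choose a nonzero, nonnegative Cameron–Martin direction supported in an interval where $d\neq0$. Along it, $\phi$ is affine with a fixed nonzero slope. Hence $\phi(G)$ is the sum of a nondegenerate normal variable and an independent variable, and so has a bounded density.

Theorems 2.3 and 2.4 therefore apply, however irregular $d$ is near its zeros. If $\{d=0\}$ has positive measure, then $\phi$ is nonlinear and Efron's bootstrap is inconsistent (Fang and Santos (2019)).

## 3. Hoeffding kernels of Lipschitz functionals

Let $W$ be an isonormal Gaussian process on the space $L_2^0(P)$ of centred square integrable functions. Realize $G$ as $G(f)=W(f-Pf)$. For a Lipschitz function $g$ on $B$, consider the Hoeffding and Wiener decompositions

$$g(\nu_m)=Eg(\nu_m)+\sum_{r=1}^m\ \sum_{I\subset\{1,\dots,m\},\,|I|=r}h_{m,r}(X_I),\qquad g(G)=Eg(G)+\sum_{r\ge1}\frac{I_r(\kappa_r)}{r!}.$$

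Here $I_r$ is the multiple Wiener integral. The kernels $h_{m,r},\kappa_r\in L_2(P^r)$ are symmetric and canonical, that is, centred in each variable. Also $\sum_r\|\kappa_r\|_2^2/r!=\operatorname{var}g(G)$.

Let $\omega_m$ be the infimum of $(E\|\nu_m-G\|^2)^{1/2}$ over all couplings, and put

$$\overline\omega_m=m^{-1/2}\Big((E\|G\|^2)^{1/2}+\max_{b\le m}b^{1/2}\omega_b\Big).$$

**THEOREM 3.1.** *Let $\mathcal F$ have a square integrable envelope. There is an absolute constant $C$ such that, for all Lipschitz $g$ and all $1\le r\le m$,*

$$\|m^{r/2}h_{m,r}-\kappa_r\|_2\le C\,4^r(r!)^{1/2}\ \overline\omega_m\log^2(2m)\ \mathrm{Lip}(g).$$

Under (A) we have $E\|\nu_m\|^4\le Cm^2$. Taking $a=4$ in the definition of $\preceq$ and applying the Cauchy–Schwarz inequality on the exceptional event gives $\omega_m\le Cm^{-\beta}\log^c(2m)$. Since $\beta\le1/2$,

$$\overline\omega_m\le Cm^{-\beta}\log^c(2m).\tag{3.1}$$

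For $|t|\le1$ define the Mehler operator

$$Q_tg(y)=Eg\big(ty+(1-t^2)^{1/2}G\big).$$

Let $\nu_m^*$ be the empirical process, centred at $P$, of a random subsample of size $m$. Let $E^*$ denote expectation given the data.

**COROLLARY 3.2.** *Assume (A), and let $\rho=(m/n)^{1/2}\le1/8$. For every $g$ with $\mathrm{Lip}(g)\le1$,*

$$\|E^*g(\nu_m^*)-Q_\rho g(\nu_n)\|_2\le Cm^{-\beta}\log^cn.$$

This is the general form of Example 1.1. Giné and Zinn (1990) proved that the central limit theorem for an empirical process implies its bootstrap version. Corollary 3.2 is an analogue for subsampling, for one test function at a time, in which the rate is inherited as well. Such rates are usually derived from the structure of $\mathcal F$, as in Cattaneo, Masini and Underwood (2026). The qualitative correspondence between Hoeffding and Wiener decompositions is classical; see Dynkin and Mandelbaum (1983).

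## 4. Proofs

We use three standard Gaussian facts (Janson (1997)). Write $\Pi_r=I_r(\kappa_r)/r!$.

First, Mehler's formula states that $Q_tg(G)=Eg(G)+\sum_{r\ge1}t^r\Pi_r$.

Second, for $h\in L_2^0(P)$ put $\widetilde h=E[W(h)G]$, so that $\widetilde h(f)=P(fh)$. The Cameron–Martin formula gives

$$\langle\kappa_r,h_1\otimes\dots\otimes h_r\rangle=\frac{\partial^r}{\partial s_1\cdots\partial s_r}Eg\Big(G+\sum_is_i\widetilde h_i\Big)\Big|_{s=0}.\tag{4.1}$$

Third, Nelson's inequality states that $\|Q_tu(G)\|_q\le\|u(G)\|_p$ for $q\ge2$ and $p=1+t^2(q-1)$.

**Proof of Theorem 3.1.** By scaling, assume that $E\|G\|^2=1$ and $\mathrm{Lip}(g)=1$. Then $\operatorname{var}g(G)\le1$. Steps 1–3 treat $r=1$.

*Step 1. Two estimates.* For a Lipschitz function $u$, put

$$A_mu(x)=m^{1/2}\big(E[u(\nu_m)\mid X_1=x]-Eu(\nu_m)\big),$$

and let $Au$ be the first Wiener kernel of $u(G)$. By Bessel's inequality, $\|A_mu\|_2\le\|u(\nu_m)\|_2$ and $\|Au\|_2\le\|u(G)\|_2$. Thus $D_m=A_m-A$ satisfies

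$$\|D_mu\|_2\le2\|u(G)\|_2+\omega_m\mathrm{Lip}(u).\tag{4.2}$$

Let $b<m$ and $t=(b/m)^{1/2}$. Then $E[u(\nu_m)\mid X_1,\dots,X_b]=\overline u(\nu_b)$, where

$$\overline u(y)=Eu\big(ty+(1-t^2)^{1/2}\nu_{m-b}\big).$$

We have $A_mu=t^{-1}A_b\overline u$ and $Au=t^{-1}AQ_tu$. Also $|\overline u-Q_tu|\le\omega_{m-b}\mathrm{Lip}(u)$ everywhere. Hence

$$\|D_mu-t^{-1}D_bQ_tu\|_2\le t^{-1}\omega_{m-b}\mathrm{Lip}(u).\tag{4.3}$$

*Step 2. Representatives with small Lipschitz constants.* On chaoses of order at least two, $t^{-1}Q_t$ reduces the $L_2$ norm by a factor $t$. It need not reduce the Lipschitz constant. We recover this gain, up to a logarithm, by changing the function slightly in $L_2$. The use of Bernstein's inequality for this purpose is borrowed from Pisier's (1980) estimate of K-convexity constants.

By (4.1), $|\langle Ag,h\rangle|\le\sup_f|\langle f-Pf,h\rangle|$ for all $h\in L_2^0(P)$. By the separation theorem, $Ag$ lies in the closed absolutely convex hull of $\{f-Pf:f\in\mathcal F\}$. So there are finite sums $\ell(y)=\sum_ia_iy(f_i)$, with $\sum_i|a_i|\le1$, for which $\|\ell(G)-\Pi_1\|_2$ is arbitrarily small. They satisfy $D_m\ell=0$.

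Choose an integer $1\le d\le C\log(2m)$, and then $\ell$, such that

$$(4d+1)(3/4)^d\le\frac1{2m},\qquad4d\,\|\ell(G)-\Pi_1\|_2\le\frac1{2m}.$$

Put $v_0=\ell$, and $v_t=t^{-1}(Q_tg-Eg(G))$ for $0<|t|\le1$. Each $v_t$ has Lipschitz constant at most one. For $t\ne0$ we have $v_t(G)=\sum_{r\ge1}t^{r-1}\Pi_r$.

Let $0<\rho\le2^{-1/2}$, and let $p$ be a polynomial of degree at most $d$ with $|p|\le1$ on $[-3/4,3/4]$. Bernstein's inequality $|p'(t)|\le d(9/16-t^2)^{-1/2}$ gives $|p(\rho)-p(0)|\le4d\rho$. By finite-dimensional duality there is a finitely supported signed measure $\mu_\rho$ on $[-3/4,3/4]$, of total variation at most $4d\rho$, such that

$$\int p\,d\mu_\rho=p(\rho)-p(0)\qquad\text{whenever }\deg p\le d.$$

Define $u_\rho=\int v_t\,\mu_\rho(dt)$, and also $u_1=g-Eg(G)-\ell$.

The integral $\int t^{r-1}\mu_\rho(dt)$ vanishes for $r=1$ and equals $\rho^{r-1}$ for $2\le r\le d+1$. For larger $r$ it differs from $\rho^{r-1}$ by at most $(4d+1)(3/4)^d$. Consequently, both for $\rho\le2^{-1/2}$ and for $\rho=1$,

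$$\mathrm{Lip}(u_\rho)\le4d\rho,\qquad\Big\|u_\rho(G)-\sum_{r\ge2}\rho^{r-1}\Pi_r\Big\|_2\le\frac1m.\tag{4.4}$$

*Step 3. Repeated halving of the sample.* Let $b_0=m$ and $b_{i+1}=\lfloor b_i/2\rfloor$, stopping at $b_N=1$. Then $N\le\log_2m$. Put $\rho_i=(b_i/m)^{1/2}$ and $t_i=\rho_{i+1}/\rho_i\in[3^{-1/2},2^{-1/2}]$.

By (4.4) and Mehler's formula, the function $t_i^{-1}Q_{t_i}u_{\rho_i}-u_{\rho_{i+1}}$ has Lipschitz constant at most $8d\rho_i$. Its value at $G$ has $L_2$ norm at most $3/m$. Applying (4.3) and then (4.2), we get

$$\|D_{b_i}u_{\rho_i}-D_{b_{i+1}}u_{\rho_{i+1}}\|_2\le\frac6m+8d\rho_i(\omega_{b_i-b_{i+1}}+\omega_{b_{i+1}})\le Cd\,\overline\omega_m.$$

The last inequality holds because both indices of $\omega$ are at least $b_i/3$.

Since $\rho_N=m^{-1/2}$, (4.2) and (4.4) also give $\|D_1u_{\rho_N}\|_2\le Cd\,\overline\omega_m$. Finally, $D_mg=D_mu_1$. Summing over $i$ yields

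$$\|(A_m-A)g\|_2\le C\,\overline\omega_m\log^2(2m).\tag{4.5}$$

*Step 4. Higher kernels.* Split $\{1,\dots,m\}$ into $r$ blocks of sizes $n_i\ge m/(2r)$, with the index $i$ in the $i$th block. Put $a_i=(n_i/m)^{1/2}$ and $\Psi(y_1,\dots,y_r)=g(\sum_ia_iy_i)$. Then

$$(A_{n_1}\otimes\dots\otimes A_{n_r})\Psi=\Big(\prod_ia_i\Big)m^{r/2}h_{m,r},\qquad A^{\otimes r}\Psi=\Big(\prod_ia_i\Big)\kappa_r.$$

The first identity is the definition of $h_{m,r}$. The second follows from the Cameron–Martin formula in each variable and (4.1), because $\sum_ia_iG_i$ has the law of $G$ for independent copies $G_i$.

Replace the operators $A_{n_i}$ by $A$ one at a time. As a function of $y_i$, $\Psi$ has Lipschitz constant $a_i$. By (4.5), applying $A_{n_i}-A$ in this variable gives an element of $L_2(P)$ of norm at most

$$Ca_i\,\overline\omega_{n_i}\log^2(2m)\le C\,\overline\omega_m\log^2(2m),$$

whatever the values of the other variables. The operators acting on those variables are contractions between Hilbert spaces, and so is their tensor product. Therefore

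$$\|m^{r/2}h_{m,r}-\kappa_r\|_2\le Cr(2r)^{r/2}\,\overline\omega_m\log^2(2m).$$

It remains to note that $r(2r)^{r/2}\le4^r(r!)^{1/2}$. ∎

For a symmetric canonical kernel $h$ of order $r$, write

$$\Sigma_r(h)=\sum_{I\subset\{1,\dots,n\},\,|I|=r}h(X_I),\qquad\text{so that}\qquad\|\Sigma_r(h)\|_2=\binom nr^{1/2}\|h\|_2.$$

If a symmetric function $V$ of $M$ observations has Hoeffding kernels $v_r$, then its average over all subsamples of size $M$ equals

$$EV+\sum_{r=1}^M\pi_{M,r}\Sigma_r(v_r),\qquad\pi_{M,r}=\binom Mr\Big/\binom nr.\tag{4.6}$$

We shall use the elementary bounds $(1-r^2/M)(M/n)^r\le\pi_{M,r}\le(M/n)^r$.

**Proof of Corollary 3.2.** Let $N=\lceil n^2/m\rceil$. Then $0\le\rho-(n/N)^{1/2}\le\rho/N$, and hence

$$\big|E[g(\nu_N)\mid X_1,\dots,X_n]-Q_\rho g(\nu_n)\big|\le\omega_{N-n}+N^{-1}(\|\nu_n\|+E\|G\|).$$

The conditional expectation on the left equals $Eg(\nu_N)+\sum_{r\le n}\Sigma_r(h_{N,r})$, while $E^*g(\nu_m^*)$ is given by (4.6). By Theorem 3.1 and (3.1), each of them differs in $L_2$ from

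$$Eg(G)+\sum_{r=1}^n\rho^rn^{-r/2}\Sigma_r(\kappa_r)$$

by at most $C\sum_{r\ge0}\rho^r(4^rm^{-\beta}\log^cn+r^2/m)$. Since $\rho\le1/8$, the result follows. ∎

The proof of Theorem 2.2 needs two lemmas. From now on $q=\lceil\log n\rceil$. Let $E_i$ denote integration over $X_i$, and put $\Delta_i=\mathrm{Id}-E_i$ and $\Delta_J=\prod_{i\in J}\Delta_i$. For a kernel $h$ of order $r$ and $0\le s\le r$, put

$$[h]_s=\binom n{r-s}^{1/2}\ \Big\|\Big(\int h^2(X_1,\dots,X_s,\cdot)\,dP^{r-s}\Big)^{1/2}\Big\|_q.$$

The first lemma is a moment inequality of the kind studied by Giné, Latała and Zinn (2000). We need its dependence on $r$, so we give a proof, following the method of Keevash, Lifshitz, Long and Minzer (2024).

**LEMMA 4.1.** *If $h$ is symmetric and canonical of order $r$ and $n\ge3$, then*

$$\|\Sigma_r(h)\|_q\le2(2eq)^r\max_{0\le s\le r}[h]_s.$$

*Proof.* Let $t=1/(2eq)$ and $\mathcal N_n=\prod_{i\le n}(E_i+t\Delta_i)$. We claim that every Hilbert space valued function $V$ of $X_1,\dots,X_n$ in $L_q$ satisfies

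$$E|\mathcal N_nV|^q\le\sum_{J\subset\{1,\dots,n\}}e^{-q|J|}\,E\big(E[\,|\Delta_JV|^2\mid X_J]\big)^{q/2}.\tag{4.7}$$

For $n=1$, write $V=v+\xi$ with $v=EV$. Note that $|v|+t|\xi|\le(1+1/(2q))\max(|v|,|\xi|/e)$. Taylor's formula gives

$$\begin{aligned}E|v+t\xi|^q&\le|v|^q+\tfrac12q^2t^2E\big[|\xi|^2(|v|+t|\xi|)^{q-2}\big]\\&\le|v|^q+|v|^{q-2}E|\xi|^2+e^{-q}E|\xi|^q\\&\le(E|V|^2)^{q/2}+e^{-q}E|\xi|^q.\end{aligned}$$

For general $n$, apply this in the variable $X_n$:

$$E|\mathcal N_nV|^q\le E\big(E_n|\mathcal N_{n-1}V|^2\big)^{q/2}+e^{-q}E|\mathcal N_{n-1}\Delta_nV|^q.$$

In the first term, regard $V$ as a function of $X_1,\dots,X_{n-1}$ with values in the Hilbert space of square integrable functions of $X_n$. Induction gives the terms of (4.7) with $n\notin J$. In the second term, induction with $X_n$ fixed gives those with $n\in J$. This proves (4.7).

For $V=\Sigma_r(h)$ we have $\mathcal N_nV=t^rV$ and $\Delta_JV=\sum_{I\supset J}h(X_I)$. The summands are orthogonal given $X_J$. So the expectation indexed by $J$ in (4.7) is at most $[h]_{|J|}^q$, and it vanishes if $|J|>r$. Finally, $\sum_Je^{-q|J|}=(1+e^{-q})^n\le e$. ∎

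The second lemma replaces indicators by Lipschitz functions. It is essential that the same function serves for all sample sizes.

**LEMMA 4.2.** *Assume (A) and (B), and fix $a>0$. There are constants $\Lambda,c$ such that the following holds for large $n$ and $n^{1/2}\le m\le n$, with $\varepsilon=m^{-\beta}\log^cn$.*

*Let $\Gamma$ be either a half-line $(-\infty,x]$, or an open interval with $P(\phi_0(G)\in\Gamma)\le1/n$. Then there is a function $g:B\to[0,1]$ with $\mathrm{Lip}(g)\le\Lambda$, equal to zero in the second case, such that for all $m\le M\le n$ and $b=\lceil M/q^2\rceil$,*

$$P\big(|P(T_M\in\Gamma\mid X_1,\dots,X_b)-g(\nu_b)|>\varepsilon\big)\le n^{-a}.$$

*Moreover, $\sup_x|L_M(x)-L(x)|\le\varepsilon$ for these $M$.*

*Proof.* Use (A) to couple $X_1,\dots,X_b$ with a copy $Z$ of $G$. Independently, couple $X_{b+1},\dots,X_M$ with a copy $Z'$. Both groups have at least $n^{1/3}$ members. Put $\sigma=1/q$ and $Y=\sigma Z+(1-\sigma^2)^{1/2}Z'$, and note that $0\le(b/M)^{1/2}-\sigma\le q/M$.

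By (A), (B3) and the Gaussian tail of $\|G\|$, we can choose $\delta=m^{-\beta}\log^{c'}n$ so that $\|\nu_M-Y\|\le3\delta$, $\|\nu_b-Z\|\le\delta$ and $\xi_M\le\delta$ outside an event $\mathcal E$ of probability at most $n^{-a-2}$. Outside $\mathcal E$, (B1) gives

$$\phi_{-4\delta}(Y)\le T_M\le\phi_{4\delta}(Y).\tag{4.8}$$

Together with (B2), this proves the last assertion.

Put $\zeta=P(\mathcal E\mid X_1,\dots,X_b,Z)$. Then $P(\zeta>\delta)\le n^{-a-1}$. Also put $V=P(T_M\in\Gamma\mid X_1,\dots,X_b)$. Conditioning on $Z$ as well does not change $V$.

If $P(G\in S)\le t$ and $1/n\le t\le1$, Nelson's inequality gives $\|Q_\sigma\mathrm I_S(Z)\|_q\le t^{1-1/q}\le et$. By Markov's inequality,

$$P\big(Q_\sigma\mathrm I_S(Z)>e^{a+3}t\big)\le n^{-a-2}.\tag{4.9}$$

This is trivially true for $t>1$ also.

Suppose first that $\Gamma=(x,x')$. Take $S=\{\phi_{4\delta}>x,\ \phi_{-4\delta}<x'\}$. By (B2) and its left limits, $P(G\in S)\le C\delta$. By (4.8), $V\le Q_\sigma\mathrm I_S(Z)+\zeta$. Now (4.9) proves the claim with $g=0$.

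Suppose next that $\Gamma=(-\infty,x]$. Put $u_t=Q_\sigma\mathrm I\{\phi_t\le x\}$, which is nonincreasing in $t$. Apply (B2) and (4.9) for $t=\delta,2\delta,4\delta,\dots$ up to $1$. By monotonicity, there are a constant $\Lambda$ and a separable set $\Omega\subset B$, with $P(Z\notin\Omega)\le n^{-a-1}$, such that

$$u_{-t}(z)-u_t(z)\le\Lambda t\qquad\text{for all }z\in\Omega,\ t\ge\delta.$$

If $\|z-z'\|\le t$, then (B1) gives $u_t(z)\le u_0(z')\le u_{-t}(z)$. Hence

$$|u_0(z)-u_0(z')|\le\Lambda(\delta+\|z-z'\|),\qquad z,z'\in\Omega.$$

Take a countable dense set $\Omega_0\subset\Omega$ and define

$$g(y)=\min\Big\{1,\ \inf_{z\in\Omega_0}\big(u_0(z)+\Lambda\|y-z\|\big)\Big\}.$$

This function does not depend on $M$. It has Lipschitz constant at most $\Lambda$, and $|g-u_0|\le\Lambda\delta$ on $\Omega$.

If $Z\in\Omega$, then (4.8) gives $|V-u_0(Z)|\le4\Lambda\delta+\zeta$. If also $\|\nu_b-Z\|\le\delta$, then $|V-g(\nu_b)|\le6\Lambda\delta+\zeta$. This proves the lemma. ∎

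**Proof of Theorem 2.2.** We may assume that $n$ is large. Apply Lemma 4.2 with $a+5$ in place of $a$. We shall enlarge the power of the logarithm in $\varepsilon$ when necessary. Put

$$M_j=\lambda_j^2m,\qquad b_j=\lceil M_j/q^2\rceil,\qquad\rho_j=(M_j/n)^{1/2},\qquad\rho=\max_j\rho_j.$$

For large $n$ we have $8eq^2\rho\le\vartheta$ and $b_j\ge2q$.

Fix $\Gamma$ as in Lemma 4.2. Let $d_j=c_j$ if $\Gamma$ is a closed half-line, and $d_j=|c_j|$ otherwise. Regarding d.f. as measures, we claim that

$$\Big|\sum_jd_j\big(L_{M_j}^*(\Gamma)-L_{M_j}(\Gamma)\big)\Big|\le C(\varepsilon+\vartheta^{k+1})\tag{4.10}$$

with probability at least $1-Cn^{-a-3}$.

Expand each term by (4.6). The orders $r>q$ contribute at most $\rho^q$ in $L_2$, which is smaller than any power of $1/n$.

For $r\le q$, the kernels of $\mathrm I\{T_{M_j}\in\Gamma\}$ are those of its conditional expectation given $X_1,\dots,X_{b_j}$. By Lemma 4.2, this conditional expectation is a sum of three symmetric functions,

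$$g(\nu_{b_j})+R_j+R_j',\qquad|R_j|\le\varepsilon,\qquad\|R_j'\|_2^2\le n^{-a-5}.$$

We treat the three parts with one inequality. Let $V$ be a symmetric function of $X_1,\dots,X_{b_j}$ with kernels $v_r$. Bessel's inequality, given $X_1,\dots,X_s$, shows that

$$\binom{b_j-s}{r-s}\int v_r^2(X_1,\dots,X_s,\cdot)\,dP^{r-s}\le E\big[(\Delta_1\cdots\Delta_sV)^2\mid X_1,\dots,X_s\big].$$

We have $\binom n{r-s}/\binom{b_j-s}{r-s}\le(2n/b_j)^r$ and $\pi_{M_j,r}\le\rho_j^{2r}$. It follows that

$$\pi_{M_j,r}[v_r]_s\le(2q\rho)^r\,\|\Delta_1\cdots\Delta_sV\|_q,\qquad0\le s\le r\le q.\tag{4.11}$$

For $s=0$ the last norm may be replaced by $\|V\|_2$.

*The parts $R_j'$.* By (4.11) with $s=0$, their total contribution has $L_2$ norm at most $Cn^{-(a+5)/2}$.

*The parts $R_j$.* Here $\|\Delta_1\cdots\Delta_sR_j\|_q\le2^s\varepsilon$. By (4.11) and Lemma 4.1, their total contribution has $L_q$ norm at most $2\varepsilon\sum_{r\ge1}\vartheta^r\le2\varepsilon$.

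*The parts $g(\nu_{b_j})$.* These occur only for closed half-lines. Their contribution is $\sum_{r\le q}\Sigma_r(\overline h_r)$, where

$$\overline h_r=\sum_jc_j\pi_{M_j,r}h_{b_j,r}.$$

The exponential moment in (A) gives $\|\Delta_1g(\nu_{b_j})\|_q\le C\Lambda qb_j^{-1/2}\le\varepsilon$. So (4.11) yields

$$[\overline h_r]_s\le(4q\rho)^r\varepsilon,\qquad1\le s\le r.$$

The cancellation takes place at $s=0$. Theorem 3.1 and (3.1) give

$$\|b_j^{r/2}h_{b_j,r}-\kappa_r\|_2\le4^r(r!)^{1/2}\varepsilon.$$

Here $\kappa_r$ does not depend on $j$, and $\|\kappa_r\|_2\le(r!)^{1/2}$. Furthermore,

$$n^{r/2}\pi_{M_j,r}b_j^{-r/2}=(q\rho_j)^r(1-\zeta_{j,r}),\qquad0\le\zeta_{j,r}\le2q^3/m\le\varepsilon.$$

Since $\binom nr\le n^r/r!$, we obtain

$$[\overline h_r]_0\le q^r\Big|\sum_jc_j\rho_j^r\Big|+2(4q\rho)^r\varepsilon.$$

The first term vanishes for $r\le k$, and it is at most $(q\rho)^r$ otherwise. By Lemma 4.1,

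$$\Big\|\sum_{r\le q}\Sigma_r(\overline h_r)\Big\|_q\le4\sum_{r\ge1}\vartheta^r\big(\varepsilon+\mathrm I\{r>k\}\big)\le C(\varepsilon+\vartheta^{k+1}).$$

A random variable exceeds $e^{a+3}$ times its $L_q$ norm with probability at most $n^{-a-3}$. The contributions estimated in $L_2$ exceed $1/n$ with probability at most $Cn^{-a-3}$. This proves (4.10).

Finally, choose $-\infty=x_0<\dots<x_N=\infty$, with $N\le n$, so that $L$ gives mass at most $1/n$ to each $(x_i,x_{i+1})$. Apply (4.10) to these intervals and to the half-lines $(-\infty,x_i]$, $0<i<N$. For $x_i\le x<x_{i+1}$,

$$\Big|\sum_jc_j(L_{M_j}^*(x)-L(x))\Big|\le\Big|\sum_jc_j(L_{M_j}^*(x_i)-L(x_i))\Big|+\sum_j|c_j|L_{M_j}^*\big((x_i,x_{i+1})\big)+\frac1n.$$

A union bound and the last assertion of Lemma 4.2 complete the proof. ∎

**Proof of Theorem 2.1.** The $w_j$ are Lagrange weights for extrapolation to zero. Thus

$$\sum_jw_jp(\lambda_j)=p(0)\qquad\text{whenever }\deg p\le k.\tag{4.12}$$

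Direct calculation gives $w_0=\prod_{i=1}^k(1+i^{-2})\le\pi^{-1}\sinh\pi$ and

$$w_j=(-1)^j\,\frac{2w_0}{1+j^2}\cdot\frac{(k!)^2}{(k-j)!\,(k+j)!},\qquad1\le j\le k.$$

The last fraction is at most one, and $\sum_{j\in\mathbb Z}(1+j^2)^{-1}=\pi\coth\pi$. Hence $\sum_j|w_j|\le\cosh\pi$.

Apply Theorem 2.2 with $c_j=w_j/12$. By (1.1), $\vartheta=O((\log n)^{-1/2})$, so $\vartheta^{k+1}\le1/n$ for large $n$. This gives $\sup_x|\widehat L_n-L|\preceq n^{-\beta}$. Lemma 4.2 gives the same bound for $L_n-L$. ∎

**Proof of Theorem 2.3.** With $s=(M/n)^\alpha$, the definition of $K_M$ gives

$$K_M(x)=L_M^*\big((1-s)x+sT_n\big).\tag{4.13}$$

In particular $\widehat K_n(T_n)=\widehat L_n(T_n)$. So $\theta$ is covered exactly when $u<\widehat L_n(T_n)\le v$.

By Theorem 2.1 and Lemma 4.2, $\widehat L_n(T_n)-L(T_n)\preceq n^{-\beta}$. For $y$ in the range of $L$, the set $\{x:L(x)\le y\}$ has mass $y$ under $L$. It is a half-line when $0<y<1$. Hence $P(L(T_n)\le y)=y+O(n^{-\beta}\log^cn)$, uniformly for $y$ near $u$ and $v$. The coverage statement follows.

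If $L$ is continuous, the variance bound $\operatorname{var}L_M^*(x)\le M/n$ and a finite grid show that $\max_jE\sup_x|L_{m_j}^*-L|\to0$. Since $T_n$ is tight and $m_k/n\to0$, (4.13) gives the same conclusion for $K_{m_j}$. Now use $\sum_j|w_j|<12$. ∎

**Proof of Theorem 2.4.** By (4.12),

$$\lambda_i^r=\sum_jw_j(\lambda_i+\lambda_j)^r,\qquad0\le r\le k.$$

Also $H_\theta(\lambda,\cdot)=L^*_{\lambda^2m}$. Theorem 2.2, applied for each $i$, therefore gives $D(\theta)\preceq n^{-\beta}$.

Fix $t$ and put $s=m^{1/2}(t-\theta)$, so that $H_t(\lambda,x)=H_\theta(\lambda,x+\lambda s)$. Then

$$\sum_{i,j}w_iw_jH_\theta(\lambda_i+\lambda_j,\,x+\lambda_js)=\sum_{i,j}w_iw_jH_t(\lambda_i+\lambda_j,\,x-\lambda_is).$$

Summing first over $i$ shows that the left side is within $12D(\theta)$ of

$$\sum_jw_jH_\theta(\lambda_j,x+\lambda_js)=\sum_jw_jH_t(\lambda_j,x).$$

Summing first over $j$ shows that the right side is within $12D(t)$ of

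$$\sum_iw_iH_t(\lambda_i,x-\lambda_is)=\widehat L_n(x).$$

These bounds hold for every sample and all $t,x$. Since $D(\widehat t\,)\le D(\theta)$, we get

$$\sup_x\Big|\sum_jw_jH_{\widehat t}(\lambda_j,x)-\widehat L_n(x)\Big|\le24D(\theta).$$

Theorem 2.1 completes the proof. ∎

**Proof of Proposition 2.5.** Put $Z=n^{1/2}\,\overline\xi_n$.

(i) For large $n$, $P(1\le Z\le2)\ge1/10$. On this event the mean of $L_m^*$ is

$$(m/n)^{1/2}Z+m^{-\beta}\in[\,n^{-\beta/(1+2\beta)},\,3\,]\qquad\text{for every }m\le n.$$

The mean of $L_n$ is $n^{-\beta}$. By Hoeffding's (1963) inequalities for sampling with and without replacement, each of these laws gives mass at most $2e^{-t^2/2}$ to deviations larger than $t$ from its mean. Therefore

$$n^{-\beta/(1+2\beta)}-n^{-\beta}\le\int(L_n-\overline L)\,dx\le\big(6+4(\log n)^{1/2}\big)\sup_x|\overline L-L_n|+Cn^{-2}.$$

(ii) The uniform distance between the two d.f. $L_n$ corresponding to $p=0$ and $p=1/n$ is

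$$d_n=\big(1-(1-1/n)^n\big)\sup_xP(x-n^{-\beta}<Z\le x).$$

This is at least $cn^{-\beta}$, because $P(|Z|\le2)\ge3/4$.

The law of the sample for $p=1/n$ dominates $(1-1/n)^n\ge1/4$ times its law for $p=0$. Suppose that, for $p=0$, an estimator has error less than $d_n/2$ with probability at least $4/5$. For $p=1/n$ the same event has probability at least $1/5$, and on it the error exceeds $d_n/2$. ∎
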